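\documentclass[letterpaper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\T{{\mathcal T}}
\def\var{\operatorname{Var}}
\def\KL{\operatorname{KL}}
\def\tr{\operatorname{tr}}
\def\RR{{\mathbb R}}

\begin{document}

\title[Universal Bayesian Experimental Design]{Universal Bayesian Experimental Design for Nonlinear Models of Finite Pseudo-Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Maximally Informative Next Experiment (MINE) rule measures a system where the predictions of a model ensemble vary most. In [V. Dinh, A. E. Rundell and G. T. Buzzard, arXiv:1311.3261] it was shown to recover the observed dynamics under finiteness assumptions, and the prediction of unobservable outputs was left open. We show that one parallel version of MINE serves all such prediction problems at once. Suppose that the outputs are bounded and have pseudo-dimension $l$, that the noise is Gaussian with known variance, and that the parameter is drawn from an arbitrary known prior. Run MINE in batches of sizes $1,1,2,1,1,2,4,\dots$. Then for every loss with values in $[0,1]$, the Bayes risk after $\tilde O(lm/\delta^2)$ experiments exceeds by at most $\delta$ that of the best fully adaptive design of $m$ experiments built for that loss. The notation hides logarithms and the signal-to-noise ratio. The design does not use the loss, $m$, $\delta$ or $l$. For large $m$, every model with a smooth $l$-dimensional family of dynamics has a prior for which any design with this property needs order $lm$ experiments. With bounded batch sizes, MINE has no such guarantee even for $l=3$. We also characterize the bounded Gaussian models in which some design has such a guarantee uniformly over priors, and show that our design has one in all of them. An information version of the main theorem holds for general observation laws.
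\end{abstract}

\maketitle

\textbf{AMS subjects classification.} 62K05, 62L05, 62C10, 62B15, 92C45.

\section{Introduction}

A model of a cellular process is usually fitted to quantities that can be measured and then used to predict quantities that cannot. The prediction of interest may be the concentration of an unlabelled species, the response to a drug, or the choice between two mechanisms, and it often changes during a project. Since experiments are expensive, one would like a single data set that is good for all of these purposes.

When the goal is known in advance, the design can be tailored to it \cite{vanlier}. The optimal sequential design then solves a dynamic program over posterior distributions \cite{huan}, and current methods approximate it by training a policy for the given objective \cite{dad,rossa}. The Maximally Informative Next Experiment (MINE) algorithm of \cite{dong,donahue} takes the opposite approach. It has no goal and does not plan ahead: it measures where the posterior variance of the observable output is largest. A parallel variant appears in \cite{bazil}.

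Dinh, Rundell and Buzzard \cite{DRB} proved that under MINE the posterior mean of the output, which they call the Expected Dynamics Estimator (EDE), is consistent when the parameters or the outputs are discretized. They suggested that the cost of the method should be governed by the dimension $l$ of the set of possible dynamics, which can be far smaller than the number of parameters. They also left open the \emph{extrapolation problem} of inferring unobservable outputs. We take up both points in the following quantitative form.
\begin{enumerate}
\item[(A)] Can one design, chosen without knowledge of the goal, do as well for every goal as the best adaptive design of $m$ experiments built for that goal? How many experiments does it need?
\item[(B)] Can such a \emph{universal} design be as simple as MINE?
\end{enumerate}

For linear models the answer is classical. By the Kiefer--Wolfowitz theorem \cite{KW}, $l$ times the information matrix of a G-optimal design dominates that of any other design, so about $lm$ experiments suffice; see also \cite{atwood}. For nonlinear models, greedy information maximization is asymptotically D-optimal under smoothness and identifiability assumptions \cite{paninski,kujala}.

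The finite-sample comparisons with optimal adaptive designs that we know of concern one prescribed objective. For a finite parameter set $\Omega$ there are guarantees for learning a target from noiseless tests \cite{GKR} and for maximizing information with noisy tests \cite{CHKK}. The closest result is that of Chen, Hassani and Krause \cite{CHK}, for binary tests with persistent noise. Their rule is built around a given target. It reaches error $\delta$ with $O\big(m\log^2(m|\Omega|/\delta)\log^2(|\Omega|/\delta)\big)$ tests, up to a noise-dependent factor, where $m$ is the optimal cost of a somewhat smaller error. Other guarantees require structure in the objective, such as adaptive submodularity \cite{kandasamy}, or a linear model \cite{mussmann}.

We show that, in Bayes risk and up to logarithms, the linear answer $lm$ holds for every bounded nonlinear model whose dynamics have pseudo-dimension $l$. No identifiability, smoothness in the parameter or regularity of the prior is needed. The bound is attained by MINE itself, run in batches whose sizes follow the sequence that Luby, Sinclair and Zuckerman \cite{luby} introduced for restarting randomized algorithms.

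The difficulty is that adaptivity can be exponentially powerful in a nonlinear model. If the output is a sharp switch, then $m$ adaptive experiments find order $m$ digits of the switching time, while a fixed design finds only order $\log m$ digits. A universal design must therefore be highly adaptive. But the supply of digits is not limited by the dimension, so a greedy rule may pursue them and neglect everything else. One could follow the competing design one step at a time, with a batch of about $lm$ experiments for each step, but that costs $lm^2$. Our proof follows the competitor with small batches and uses occasional larger batches to keep the errors from accumulating. This hierarchy is in the spirit of Schulman's simulation of interactive protocols over a noisy channel \cite{schulman}. Here, however, the protocol being simulated is unknown to the design.

\bigskip
Section~\ref{framework} sets up the problem and defines the design. Section~\ref{bounded} treats MINE with bounded batches. The original rule is universal when the dynamics have a small covering number in the uniform norm (Theorem~\ref{ThmSeq}), but bounded batches admit no guarantee in terms of the dimension (Theorem~\ref{ThmFail}). Section~\ref{main} contains the main result (Theorem~\ref{ThmMain}) and its form for models of dimension $l$, or close to such models (Theorem~\ref{ThmDim}). Section~\ref{lower} shows that order $lm$ experiments are necessary (Theorem~\ref{ThmLower}) and characterizes the models that have universal designs (Theorem~\ref{ThmChar}). Three lemmas are proved in Section~\ref{lemmas}, and examples are given in Section~\ref{examples}.

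\section{Mathematical framework}\label{framework}

\subsection{Model formulation}
The parameter $\omega$ lies in a standard Borel space $\Omega$. An experiment is a point $t$ of a Polish space $\T$. It may be a time, or may also specify an input and a measured species. Experiment $t$ returns an outcome in a standard Borel space, with a jointly measurable density $\pi_\omega(\cdot|t)$. Experiments may be repeated, with fresh noise each time.

Our main case is the \emph{Gaussian model}
\[
d_i=f(\omega,t_i)+\epsilon_i,\qquad \epsilon_i \text{ i.i.d. } N(0,\sigma^2),
\]
where $f$ is measurable, continuous in $t$, and satisfies $|f|\le B$. Typically $f$ is the output of a system of ODEs. As in \cite{DRB}, the set of functions $f(\omega,\cdot)$ is called the dynamics space.

Throughout, $\omega$ is drawn from a prior $p_0$, and $p_n$ is the posterior after $n$ experiments. The symbol $E$ denotes expectation over $\omega$ and the data. The EDE is $\hat D_n(t)=E_{p_n}[f(\omega,t)]$. We write $I$ for mutual information, $\KL$ for Kullback--Leibler divergence, and $c$ for absolute constants.

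\subsection{Protocols and goals}
A \emph{protocol} is a measurable map $S$ from finite strings of outcomes to $\T$, giving the next experiment. Let $P_\omega^{S,m}$ be the law of its first $m$ outcomes. Our bounds extend to randomized protocols by conditioning on their random seed.

A \emph{goal} is a measurable loss $L(\omega,v)\in[0,1]$, where $v$ ranges over any space of decisions. Let $R_m^*(L)$ be the infimum of the expected loss over all protocols with $m$ experiments and all decision rules. For the design under study, let $R_n(L)$ be the infimum over decision rules based on its first $n$ outcomes.

We use the squared Hellinger distance $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2\le2$. Recall that $H$ is a metric, that $H^2\le\KL$, and that
\begin{equation}\label{gauss}
H^2\big(N(u,\sigma^2),N(v,\sigma^2)\big)=2\big(1-e^{-(u-v)^2/8\sigma^2}\big)\le \frac{(u-v)^2}{4\sigma^2}.
\end{equation}
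If $0\le Z\le z$, then the triangle inequality in $L^2$, applied to $\sqrt{Z\,dQ}$ and $\sqrt{Z\,dQ'}$, gives
\begin{equation}\label{change}
\sqrt{EE_{Q'}Z}\le\sqrt{EE_QZ}+\sqrt{z\,EH^2(Q,Q')}.
\end{equation}
Here $Q$, $Q'$ and $Z$ may all depend on $\omega$ and the data.

An \emph{emulator} is a family of densities $\hat\pi_j(\cdot|t)$ computed from the first $j$ outcomes. Any protocol can be run on an emulator in place of the real system. This produces \emph{virtual} outcomes, whose law we denote by $\hat P_j^{S,m}$. Suppose that $EH^2(P_\omega^{S,m},\hat P_j^{S,m})\le\varepsilon$ for every $S$. Applying a competitor's decision rule to the virtual outcomes and using \eqref{change}, we get
\begin{equation}\label{risk}
\sqrt{R_n(L)}\le\sqrt{R_m^*(L)}+\sqrt\varepsilon\qquad\text{for all goals $L$ and all $n\ge j$.}
\end{equation}
In particular, $R_n(L)\le R_m^*(L)+3\sqrt\varepsilon$.

\subsection{Multiscale MINE}
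A \emph{batch} of size $b$ consists of points $s_1,\dots,s_b$, all chosen before any of them is measured. Let $p$ be the current posterior, and let $Y_i$ be the future outcome at $s_i$. The variance expected to remain after the first $i$ points is
\[
V_i(t)=E_p\big[\var(f(\omega,t)\mid Y_1,\dots,Y_i)\big].
\]
Fix $C\ge1$. The \emph{variance rule} chooses the points in order, measurably, so that
\begin{equation}\label{rule}
V_{i-1}(t)\le C\,V_{i-1}(s_i)\qquad\forall t\in\T .
\end{equation}
For $b=1$ this is the relaxed MINE criterion of \cite{DRB}. For $C>1$ such a choice always exists in a countable dense subset of $\T$, since $V_i$ is continuous.

For general observation laws, the \emph{information rule} is \eqref{rule} with $V_i(t)$ replaced by $J_i(t)=I_p(\omega;Y^t\mid Y_1,\dots,Y_i)$, where $Y^t$ is a fresh outcome at $t$. This is the greedy batch criterion of \cite{batchbald}. With each rule we associate an emulator and a constant:
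\[
\begin{array}{lll}
\text{variance rule:}&\hat\pi_n(\cdot|t)=N(\hat D_n(t),\sigma^2),&C'=C(1+B^2/\sigma^2);\\[2pt]
\text{information rule:}&\hat\pi_n(\cdot|t)=E_{p_n}[\pi_\omega(\cdot|t)],&C'=C.
\end{array}
\]

\begin{definition}
Let $A_0=(1)$, and let $A_k$ be the concatenation of $A_{k-1}$, $A_{k-1}$ and $(2^k)$. Multiscale MINE applies one of the two rules with the batch sizes
\[
1,1,2,\ 1,1,2,\ 4,\ 1,1,2,\ 1,1,2,\ 4,\ 8,\ \dots,
\]
the sequence that has every $A_k$ as an initial segment.
\end{definition}

By induction, the batches in $A_k$ contain $n_k=(k+1)2^k$ experiments.

\subsection{Dimension of the dynamics}
A class $\mathcal G$ of functions \emph{shatters} the pairs $(t_1,c_1),\dots,(t_l,c_l)$ if the vectors $(1\{g(t_i)>c_i\})_{i\le l}$, $g\in\mathcal G$, take all $2^l$ values. Its \emph{pseudo-dimension} is the largest such $l$. For a linear space this is the usual dimension.

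If $\T$ is an interval and distinct functions in a class of continuous functions agree at no more than $l-1$ points, then the pseudo-dimension is at most $l$. Indeed, two functions realizing the two alternating patterns on $l+1$ points would cross $l$ times.

The model enters our main theorem only through the largest information that a \emph{fixed} design of size $b$ can provide:
\[
\gamma_b=\sup_p\ \sup_{s_1,\dots,s_b\in\T}I_p(\omega;Y_1,\dots,Y_b),
\]
where $p$ ranges over all distributions on $\Omega$. This is nondecreasing in $b$. An analogous quantity is used for Gaussian processes in \cite{srinivas}.

\section{MINE with bounded batches}\label{bounded}

\subsection{Dynamics with a small covering number}
We start with a simple case, which shows how variance control leads to universality.

\begin{theorem}\label{ThmSeq}
In the Gaussian model, suppose that the dynamics space is covered by $N$ balls of radius $\sigma/\sqrt n$ in the uniform norm on $\T$. Use the variance rule with all batches of size one. Then for every prior, every $m$ and every goal $L$,
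\[
\sqrt{R_n(L)}\le\sqrt{R_m^*(L)}+\sqrt{5C'm(1+\log N)/n}.
\]
\end{theorem}

The points that a protocol visits in the real system are correlated with $\omega$, so the posterior variance does not directly bound the error of the EDE there. The points that it visits in the emulator are independent of $\omega$, given the data. We therefore compare the two runs along the virtual path.

The three lemmas below are proved in Section~\ref{lemmas}. They are versions of known facts. The first is a chain rule for the Hellinger distance; compare \cite{jayram,FHQR}. The second combines a variance--information inequality from \cite{RVR} with the chain-rule argument behind the pinning lemma \cite{montanari}. The third is a standard covering bound.

\begin{lemma}\label{LemChain}
Let $Q,Q'$ be laws of $(y_1,\dots,y_M)$, with conditional densities $q_j,q_j'$ for $y_j$ given $y_1,\dots,y_{j-1}$. Put $\Delta_j=\sum_{s\le j}H^2(q_s,q_s')$. For a stopping time $\tau\in\{0,\dots,M\}$, let $Q^\tau$ denote the law of $(y_1,\dots,y_\tau)$.

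a) $H^2(Q^\tau,Q'^\tau)\le10\,E_Q\Delta_\tau$.

b) For every $\kappa>0$, $H^2(Q,Q')\le(30+3/\kappa)\,E_Q[\kappa\wedge\Delta_M]$.
\end{lemma}

\begin{lemma}\label{LemBatch}
a) In the Gaussian model, $\var_p[f(\omega,t)]\le2(\sigma^2+B^2)I_p(\omega;Y^t)$ for all $p$ and $t$.

b) Let a batch of size $b$ be chosen from $p$ by either rule, and let $\hat\pi$ be the emulator after this batch. Then
\[
E_p\,H^2\big(\pi_\omega(\cdot|t),\hat\pi(\cdot|t)\big)\le C'\gamma_b/b\qquad\forall t\in\T .
\]
\end{lemma}

\begin{lemma}\label{LemInfo}
Consider the Gaussian model.

a) Let a design, adaptive or not, make $b$ experiments in a set $\T_0\subset\T$. If the dynamics space is covered by $N$ balls of radius $\eta$ in the uniform norm on $\T_0$, then $I(\omega;d_1,\dots,d_b)\le\log N+b\eta^2/(2\sigma^2)$.

b) Suppose that every $f(\omega,\cdot)$ is within $\epsilon_0\ge0$, in the uniform norm, of a member of a class of $[-B,B]$-valued functions of pseudo-dimension at most $l$. Then
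\[
\gamma_b\le l\log\big(2b^2(1+B/\sigma)\big)+1+b\epsilon_0^2/\sigma^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{ThmSeq}]
By Lemma~\ref{LemInfo}(a) and the chain rule, there is $j<n$ with $I(\omega;d_{j+1}\mid d_1,\dots,d_j)\le(1+\log N)/n$. Apply Lemma~\ref{LemChain}(a) with $Q=\hat P_j^{S,m}$, $Q'=P_\omega^{S,m}$ and $\tau=m$. Given $d_1,\dots,d_j$, the points visited under $Q$ are independent of $\omega$. Hence \eqref{gauss}, \eqref{rule} and Lemma~\ref{LemBatch}(a) give
\[
EH^2(Q,Q')\le\frac{10mC}{4\sigma^2}\,E\var_{p_j}[f(\omega,t_{j+1})]\le \frac{5C'm(1+\log N)}{n}.
\]
Now use \eqref{risk}.
\end{proof}

\subsection{Failure in dimension three}
The covering number in Theorem~\ref{ThmSeq} cannot be replaced by a function of the dimension. Let $u(x)=1/(1+e^{-x})$, and consider two autocatalytic switches with a known rate $\nu>0$:
\begin{equation}\label{switch}
f(\theta,\beta,t)=u(\nu(t-\theta))+\alpha\beta\,u(\nu(t-3/2)),\qquad t\in[0,2].
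\end{equation}
Here $\theta$ and $\beta$ are independent and uniform on $[0,1]$ and $\{0,1\}$, and $0<\alpha\le1$ is known. With $z=e^{\nu t}$, the difference of two outputs is a positive function times a polynomial in $z$ of degree at most two. So for every $\nu$ the pseudo-dimension is at most $3$, and $0\le f\le2$. Below, $\Phi$ is the standard normal distribution function.

\begin{theorem}\label{ThmFail}
Fix $\sigma$, $C$ and $b_0$, and let $\alpha=(2Cb_0)^{-1/2}$. In model \eqref{switch}, let $L$ be the zero-one loss for guessing $\beta$. Use the variance rule with any batch sizes not exceeding $b_0$. Then for all fixed $m$ and $n$,
\[
\limsup_{\nu\to\infty}R_m^*(L)\le\Phi\Big(-\frac{\alpha\sqrt m}{2\sigma}\Big),\qquad\text{but}\qquad\lim_{\nu\to\infty}R_n(L)=\frac12 .
\]
\end{theorem}

\begin{proof}
The first bound comes from measuring $m$ times at $t=2$.

For the second, fix $G>0$ and work on the event that $|\epsilon_i|\le G$ for all $i\le n$. Up to step $n$, the posterior density of $\theta$ is then at most $e^{n(G+2)^2/2\sigma^2}$, whatever the value of $\nu$. All terms $o(1)$ below are uniform on this event.

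Consider a batch that starts within the first $n$ experiments. Suppose that $s_1,\dots,s_i<5/4$ have been chosen in it, with $0\le i<b_0$. These points cut $[0,1]$ into at most $b_0$ intervals, so one interval has posterior mass at least $1/b_0$. Let $t^*$ divide that interval into two parts of equal mass. Discard the values of $\theta$ within $\nu^{-1/2}$ of $t^*$ or of the endpoints; these have mass $o(1)$.

For the remaining $\theta$ in the interval and either $\beta$, each $f(\theta,\beta,s_j)$ is within $o(1)$ of a constant. So the law of $(Y_1,\dots,Y_i)$ is within $o(1)$ of a single law in total variation. But $f(\theta,\beta,t^*)$ is $1+o(1)$ on the left part and $o(1)$ on the right part. Since $(1-v)^2+v^2\ge1/2$ for all $v$, it follows that
\[
V_i(t^*)\ge\frac1{4b_0}-o(1).
\]
For $t\ge5/4$, all outputs lie in an interval of length $\alpha+o(1)$, so $V_i(t)\le1/(8Cb_0)+o(1)$. Thus \eqref{rule} forces $s_{i+1}<5/4$ when $\nu$ is large.

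Since $G$ is arbitrary, the probability that one of the first $n$ points lies in $[5/4,2]$ tends to $0$. Truncate the data just before the first such point. The laws of the truncated data under $(\theta,0)$ and $(\theta,1)$ have divergence at most $ne^{-\nu/2}/(2\sigma^2)$, which tends to $0$. Hence $R_n(L)\to1/2$.
\end{proof}

\section{Universality of multiscale MINE}\label{main}

We now show that mixing the batch sizes removes this obstruction. For the variance rule, the theorem says that any given adaptive study has nearly the same outcome distribution on the EDE as on the real system.

\begin{theorem}\label{ThmMain}
Run multiscale MINE, either with the variance rule in the Gaussian model or with the information rule in any model. For every prior, every $K\ge0$, every $m\ge1$ and every protocol $S$,
\begin{equation}\label{mainbound}
EH^2\big(P_\omega^{S,m},\hat P_{n_K}^{S,m}\big)\le\varepsilon:=c\,C'\,m\log^2(2m)\,\frac{1+\gamma_{2^K}}{2^K}.
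\end{equation}
Consequently, $\sqrt{R_n(L)}\le\sqrt{R_m^*(L)}+\sqrt\varepsilon$ for all $n\ge(K+1)2^K$ and all goals $L$.
\end{theorem}

The idea is as follows. Suppose that a block of experiments lets us follow $S$ for almost $2^i$ steps with a small error. Two such blocks give a \emph{draft} of almost $2^{i+1}$ steps, with twice the error. Next comes a larger batch. The draft was determined before this batch, so the new emulator is accurate along the draft, although the design knows nothing about $S$.

We would like to rerun $S$ on the new emulator, but this changes the path and may lead to points where that emulator is poor. So we stop the rerun just before its accumulated disagreement with the old emulators exceeds a small constant $\kappa$. With this stopping rule, the old error enters the new error only through a factor of order $\kappa$. The error therefore stays bounded from level to level. The price is a small loss in the expected length of the run.

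\begin{proof}[Proof of Theorem \ref{ThmMain}]
We may assume that $\gamma_{2^K}<\infty$. Let $r=\lceil\log_2m\rceil+1$, so that $2m\le2^r<4m$, and put
\[
a=C'(1+\gamma_{2^K})\,2^{r-K},\qquad\kappa=1/180 .
\]
It suffices to bound the left side of \eqref{mainbound} by $cr^2a$. This is trivial if $K<r$, since then $a\ge2$. So let $K\ge r$.

\medskip
\emph{Blocks and virtual runs.} The recursive definition of $A_K$ divides the first $n_K$ experiments into nested blocks. For $0\le i\le r$, a copy of $A_{K-r+i}$ in this decomposition is a \emph{block of level $i$}. For such a block $A$, let $\hat\pi_A$ be the emulator at its end, and set
\[
e_A(t)=H^2\big(\pi_\omega(\cdot|t),\hat\pi_A(\cdot|t)\big).
\]
The last batch of $A$ has size $2^{K-r+i}$, so Lemma~\ref{LemBatch}(b) gives
\begin{equation}\label{last}
E\big[e_A(t)\mid\text{data preceding the last batch of }A\big]\le a2^{-i}\qquad\forall t\in\T .
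\end{equation}

Given a string $w$ of outcomes and a continuation $y=(y_1,y_2,\dots)$, write $t_j=S(w,y_1,\dots,y_{j-1})$. In this proof $t_j$ always denotes such a virtual point. Let $Q_{A,w}$ be the law of $(y_1,\dots,y_{2^i})$ when each $y_j$ is drawn from $\hat\pi_A(\cdot|t_j)$. Virtual outcomes use independent randomness and have no effect on the real experiments.

\medskip
\emph{Claim.} For each block $A$ of level $i$ and each string $w$, there is a stopping time $\tau=\tau_{A,w}\in\{0,\dots,2^i\}$ for $y$ with the following properties. It is a measurable function of $w$, $y$ and the data up to the end of $A$. Conditionally on the data preceding $A$, almost surely and for every $w$,
\begin{align}
EE_{Q_{A,w}}\Big[\kappa\wedge\sum_{j\le\tau}e_A(t_j)\Big]&\le4a,\label{err}\\
EE_{Q_{A,w}}\big[1-2^{-i}\tau\big]&\le(71i)^2a.\label{len}
\end{align}

We use induction on $i$. For $i=0$ take $\tau=1$. Then \eqref{err} follows from \eqref{last}, and \eqref{len} is trivial.

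Now let $A$ have level $i+1$, and put $M=2^{i+1}$. The block $A$ consists of two blocks $A'$, $A''$ of level $i$ and a last batch. Fix $w$ and condition on the data preceding $A$.

\medskip
\emph{Step 1: the draft.} Starting from $w$, generate outcomes from $\hat\pi_{A'}$ up to time $\tau'=\tau_{A',w}$. Put $w'=(w,y_1,\dots,y_{\tau'})$. Generate all later outcomes, up to time $M$, from $\hat\pi_{A''}$. Let $Q$ be the resulting law of $(y_1,\dots,y_M)$, with conditional densities $q_j$. Define the stopping time
\[
\rho=\tau'+\tau_{A'',w'}(y_{\tau'+1},y_{\tau'+2},\dots)\le M,
\]
and let
\[
X=\kappa\wedge\sum_{j\le\rho}H^2\big(\pi_\omega(\cdot|t_j),q_j\big).
\]
Given the data preceding $A''$, the string $w'$ is independent of $\omega$ and all later data. So the induction hypothesis applies to both parts of the draft, and
\begin{equation}\label{draft}
EE_QX\le8a,\qquad EE_Q[1-\rho/M]\le(71i)^2a .
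\end{equation}

\emph{Step 2: the last batch.} Let $U=\kappa\wedge\sum_{j\le M}e_A(t_j)$. The law $Q$ depends only on the data preceding the last batch of $A$. Given those data, the draft is independent of $\omega$ and the outcomes of that batch. Applying \eqref{last} at each of the $M$ points of the draft gives
\begin{equation}\label{fresh}
EE_QU\le a .
\end{equation}

\emph{Step 3: stopping.} As functions of the path $y$, define
\[
\Delta_j=\sum_{s\le j}H^2\big(q_s,\hat\pi_A(\cdot|t_s)\big),\qquad
\tau=\tau_{A,w}=\max\{0\le j\le\rho:\Delta_j\le\kappa\}.
\]
Neither quantity involves $\omega$. The event $\{\tau>j\}=\{\rho>j,\ \Delta_{j+1}\le\kappa\}$ is determined by $y_1,\dots,y_j$, so $\tau$ is a stopping time.

The triangle inequality for $H$ gives $\kappa\wedge\Delta_\rho\le2X+2U$. Hence, by \eqref{draft} and \eqref{fresh},
\[
EE_Q[\kappa\wedge\Delta_\rho]\le18a .
\]
We have $\Delta_\tau\le\kappa\wedge\Delta_\rho$, and $\tau<\rho$ implies $\Delta_\rho>\kappa$. Lemma~\ref{LemChain}(a) and Markov's inequality therefore give
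\begin{equation}\label{close}
EH^2\big(Q^\tau,Q_{A,w}^\tau\big)\le180a,\qquad E\,Q(\tau<\rho)\le18a/\kappa=3240a .
\end{equation}

\emph{Step 4: changing the law of the path.} The variable $Z=\kappa\wedge\sum_{j\le\tau}e_A(t_j)$ depends on $y$ only through the stopped path, and $0\le Z\le U\le\kappa$. By \eqref{change}, \eqref{fresh} and \eqref{close},
\[
\sqrt{EE_{Q_{A,w}}Z}\le\sqrt a+\sqrt{180\kappa a}=2\sqrt a .
\]
This is \eqref{err}. Next, $1-\tau/M$ is also a function of the stopped path, and it is at most $1-\rho/M+1\{\tau<\rho\}$. By \eqref{change}, \eqref{draft} and \eqref{close},
\[
\sqrt{EE_{Q_{A,w}}[1-\tau/M]}\le\sqrt{(71i)^2a+3240a}+\sqrt{180a}\le71(i+1)\sqrt a,
\]
because $\sqrt{3240}+\sqrt{180}<71$. This is \eqref{len} at level $i+1$, and the claim is proved.

\medskip
\emph{End of the proof.} Apply the claim to the single block $A$ of level $r$, with $w$ empty. The first $m$ outcomes under $Q_{A,w}$ have law $\hat P^{S,m}_{n_K}$. If $\tau<m$, then $1-2^{-r}\tau\ge1/2$. So by \eqref{len} this event has probability at most $2(71r)^2a$. Together with \eqref{err}, this yields
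\[
EE_{Q_{A,w}}\Big[\kappa\wedge\sum_{j\le m}e_A(t_j)\Big]\le4a+2\kappa(71r)^2a\le61r^2a .
\]
Lemma~\ref{LemChain}(b), with $Q=\hat P_{n_K}^{S,m}$ and $Q'=P_\omega^{S,m}$, now bounds the left side of \eqref{mainbound} by $570\cdot61\,r^2a$. The statement about risks follows from \eqref{risk}.
\end{proof}

The next theorem answers Problems (A) and (B). It also covers the situation described in \cite{DRB}, in which the dynamics lie only near a low-dimensional set. The design does not need to know that set.

\begin{theorem}\label{ThmDim}
In the Gaussian model, suppose that the hypothesis of Lemma~\ref{LemInfo}(b) holds with $l\ge1$ and $\epsilon_0\ge0$. Run multiscale MINE with either rule. Then for every prior, all $n,m\ge1$ and every goal $L$,
\[
\sqrt{R_n(L)}\le\sqrt{R_m^*(L)}+\sqrt\varepsilon,
\]
where
\[
\varepsilon=c\,C'\,m\log^2(2m)\left(\frac{l\log^2\big(2n(1+B/\sigma)\big)}{n}+\frac{\epsilon_0^2}{\sigma^2}\right).
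\]
In particular, suppose that the dynamics space has pseudo-dimension at most $l$, and that $C$ and $B/\sigma$ are fixed. Then $n=\tilde O(lm/\delta^2)$ experiments give $R_n(L)\le R_m^*(L)+\delta$ for all goals.
\end{theorem}

\begin{proof}
Take the largest $K$ with $n_K\le n$. Then $2^K\le n<(K+2)2^{K+1}$, so $2^{-K}\le2\log_2(4n)/n$. Insert this and Lemma~\ref{LemInfo}(b) into Theorem~\ref{ThmMain}.
\end{proof}

\begin{remark}[Extrapolation]\rm
Let $z(\omega)\in[0,1]$ be an unobservable output, and take $L=(z(\omega)-v)^2$ with $v\in[0,1]$. The optimal decision is its EDE, $E_{p_n}[z]$. So the root mean square error of this estimator is at most $\sqrt\varepsilon$ more than that of the best $m$-step design for $z$.

For an entire hidden trajectory, bounded or not, take $L$ to be the indicator that the error exceeds a given tolerance. With $\epsilon_0=0$, any accuracy that a tailored design reaches with probability $0.95$ in $m$ experiments is reached with probability $0.94$ in $\tilde O(lm)$ experiments.
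\end{remark}

\begin{remark}\rm
The average over the prior cannot be replaced by a supremum over $\omega$. Let $f(\omega,t)=1\{t=\omega\}$, with $t\in\{1,\dots,N\}$ and $\omega\in\{0,\dots,N\}$. This model has pseudo-dimension one. Under $\omega=0$, any design of $n$ experiments visits some point $t$ with probability at most $n/N$. For large $N$ it cannot distinguish $\omega=0$ from $\omega=t$, although replicates at $t$ do so quickly.
\end{remark}

\section{Necessary conditions for universality}\label{lower}

We first show that the product $lm$ is needed in every model with a smooth $l$-dimensional family of dynamics, whatever design is used.

\begin{theorem}\label{ThmLower}
In the Gaussian model, let $\T$ be compact. Suppose that there is a measurable map $\theta\mapsto\omega(\theta)$, defined near $0\in\RR^l$, with
\[
f(\omega(\theta),t)=f(\omega(0),t)+\theta^\top\phi(t)+o(|\theta|)\qquad\text{uniformly in }t,
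\]
where the components of $\phi$ are continuous and linearly independent. Define the goals
\[
L_t(\omega,v)=1-\exp\big(-m(f(\omega,t)-v)^2/8\sigma^2\big).
\]
Fix $\lambda>0$. For all large $m$ there is a prior such that $R_m^*(L_t)\le0.06$ for every $t$, while every design with $n\le\lambda m$ experiments has
\[
\sup_tR_n(L_t)\ge0.1\,\frac{l}{l+\lambda}.
\]
In particular, taking $\lambda=l/4$, no design with $n\le lm/4$ is within $0.01$ of $R_m^*$ for all goals.
\end{theorem}

\begin{proof}
The Kiefer--Wolfowitz theorem \cite{KW} provides a probability measure $\xi$ on $\T$ whose matrix $M_\xi=\int\phi\phi^\top d\xi$ is invertible and satisfies $\phi(t)^\top M_\xi^{-1}\phi(t)\le l$ for all $t$. After a linear change of $\theta$, we may assume that $M_\xi$ is the identity and $|\phi(t)|^2\le l$.

Let $\theta=\sigma Z/\sqrt{lm}$, with $Z$ standard normal in $\RR^l$, and replace $\theta$ by $0$ if it falls outside the domain of the map. For bounded $Z$, the output differs from its linearization by $o(m^{-1/2})$. For every design with $O(m)$ experiments, the two data laws then have divergence $o(1)$, and the two losses differ by $o(1)$, uniformly. So linearization changes all the risks in question by $o(1)$. It suffices to prove both bounds, with strictly better constants, in the linearized model.

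In that model the posterior of $Z$ is Gaussian for any adaptive design, with covariance
\[
\Sigma=\Big(\mathrm{Id}+\frac1{lm}\sum_{i\le n}\phi(t_i)\phi(t_i)^\top\Big)^{-1}.
\]
The posterior variance of $\sqrt m f(\omega,t)/\sigma$ is $v_t=\phi(t)^\top\Sigma\phi(t)/l\in[0,1]$. The smallest posterior expected loss is $\psi(v_t)$, where $\psi(v)=1-(1+v/4)^{-1/2}$.

Measuring $m$ times at $t$ gives $v_t\le1/2$, and $\psi(1/2)<0.058$. If instead $n\le\lambda m$ and the design is arbitrary, then $\tr\Sigma^{-1}\le l+\lambda$. Hence
\[
\int v_t\,d\xi(t)=\frac{\tr\Sigma}{l}\ge\frac{l}{\tr\Sigma^{-1}}\ge\frac l{l+\lambda}.
\]
By concavity, $\psi(v)\ge\psi(1)v\ge0.105\,v$ on $[0,1]$. So the average of $R_n(L_t)$ under $\xi$ is at least $0.105\,l/(l+\lambda)$.
\end{proof}

Note that $2L_t(\omega,v)$ is the squared Hellinger distance between $m$ real replicates at $t$ and $m$ virtual replicates with mean $v$. So, for estimated curves such as the EDE, the order $lm/n$ of the emulation error is also optimal up to logarithms.

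We next determine when universality is possible at all. Say that a model \emph{has universal designs} if for all $m$ and $\delta>0$ there is $n$ with the following property: for every prior, some design of $n$ experiments satisfies $R_n(L)\le R_m^*(L)+\delta$ for all goals.

The \emph{fat-shattering dimension at scale $\eta$} is the supremum of those $k$ for which there are pairs $(t_i,c_i)$, $i\le k$, and parameters $\omega_\zeta$, $\zeta\in\{\pm1\}^k$, with $\zeta_i(f(\omega_\zeta,t_i)-c_i)\ge\eta$ for all $i$ and $\zeta$.

\begin{theorem}\label{ThmChar}
For the Gaussian model and any fixed $C>1$, the following are equivalent.
\begin{itemize}
\item[(i)] The model has universal designs.
\item[(ii)] The fat-shattering dimension is finite at every scale $\eta>0$.
\item[(iii)] $\gamma_b/b\to0$.
\item[(iv)] For all $m$ and $\delta>0$ there is $n$ such that multiscale MINE with the variance rule satisfies $R_n(L)\le R_m^*(L)+\delta$ for all priors and goals.
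\end{itemize}
\end{theorem}

\begin{proof}
Assume (i). Fix $\eta$, and let $n$ correspond to $m=\lceil\sigma^2/\eta^2\rceil$ and $\delta=0.09$. Given $k$ pairs as in the definition, put the uniform prior on the $\omega_\zeta$. With $m$ replicates at $t_i$ one can guess $\zeta_i$ with error at most $\Phi(-1)<0.16$. So one design of $n$ experiments guesses each $\zeta_i$ with error below $1/4$. By Fano's inequality its data carry information at least $0.13$ about each $\zeta_i$, and by independence at least $0.13k$ about $\zeta$. Lemma~\ref{LemInfo}(a), with one ball of radius $B$, gives $0.13k\le nB^2/(2\sigma^2)$. This proves (ii).

Assume (ii). By \cite[Lemma 3.5]{ABCH}, for each fixed $\eta>0$ the restriction of a bounded class satisfying (ii) to any $b$ points is covered by $\exp(O(\log^2b))$ balls of radius $\eta$ in the uniform norm, uniformly in the points. Lemma~\ref{LemInfo}(a) gives $\limsup\gamma_b/b\le\eta^2/(2\sigma^2)$. Since $\eta$ is arbitrary, (iii) follows.

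Theorem~\ref{ThmMain} shows that (iii) implies (iv), and (iv) clearly implies (i).
\end{proof}

\section{Proofs of Supporting Lemmas}\label{lemmas}

\subsection{Lemma~\ref{LemChain}}(Hellinger distance between adaptive runs)

\begin{proof}
a) Let $z_0=1$ and $z_j=\prod_{s\le j}\sqrt{q_s'(y_s)/q_s(y_s)}$, which is defined $Q$-almost surely. Then
\[
E_Q[z_j\mid y_1,\dots,y_{j-1}]=z_{j-1}\big(1-H^2(q_j,q_j')/2\big).
\]
For any stopping time $\rho\le M$, it follows that
\begin{equation}\label{ident}
h_\rho^2:=H^2(Q^\rho,Q'^\rho)=2-2E_Qz_\rho=E_Q\sum_{j\le\rho}z_{j-1}H^2(q_j,q_j').
\end{equation}
Also $E_Qz_\rho^2\le1$, so $E_Q(z_\rho-1)^2\le h_\rho^2$.

Let $\rho$ be the smaller of $\tau$ and the first $j$ with $z_j>2$. By \eqref{ident}, $h_\rho^2\le2E_Q\Delta_\tau$. On $\{\rho<\tau\}$ we have $z_\rho>2$, and hence $z_\rho\le2(z_\rho-1)^2$. Therefore
\[
h_\tau^2=h_\rho^2+2E_Q[z_\rho-z_\tau]\le h_\rho^2+2E_Q[z_\rho;\rho<\tau]\le5h_\rho^2\le10E_Q\Delta_\tau .
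\]

b) Let $\tau=\max\{0\le j\le M:\Delta_j\le\kappa\}$, which is a stopping time, and let $\mu=E_Q[\kappa\wedge\Delta_M]$. Then $h_\tau^2\le10\mu$ by (a), and $Q(\tau<M)\le\mu/\kappa$. By \eqref{change}, $Q'(\tau<M)\le2Q(\tau<M)+2h_\tau^2$. The stopped and unstopped laws agree on $\{\tau=M\}$, so
\[
H^2(Q,Q')\le h_\tau^2+Q(\tau<M)+Q'(\tau<M)\le(30+3/\kappa)\mu .\qedhere
\]
\end{proof}

\subsection{Lemma~\ref{LemBatch}}(Accuracy after one batch)

\begin{proof}
a) Let $\bar\pi$ be the marginal law of $Y^t$ and $\bar f$ its mean. By Hoeffding's lemma, $\log E_{\bar\pi}e^{\lambda(Y^t-\bar f)}\le\lambda^2(\sigma^2+B^2)/2$. The variational formula for the divergence gives
\[
\KL(\pi_\omega(\cdot|t)\|\bar\pi)\ge\sup_\lambda\Big\{\lambda(f(\omega,t)-\bar f)-\frac{\lambda^2(\sigma^2+B^2)}2\Big\}=\frac{(f(\omega,t)-\bar f)^2}{2(\sigma^2+B^2)}.
\]
Average this over $p$.

b) The quantity $V_i(t)$ is the smallest mean square error of a prediction of $f(\omega,t)$ from $Y_1,\dots,Y_i$. Likewise, $J_i(t)$ is the smallest expected divergence from $\pi_\omega(\cdot|t)$ to a density computed from $Y_1,\dots,Y_i$. Both are therefore nonincreasing in $i$. For $i=b$ the minima are attained by the EDE and by the posterior predictive density, respectively.

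Given $p$, the batch is a fixed design, so the chain rule gives $\sum_{i\le b}J_{i-1}(s_i)\le\gamma_b$. For the information rule,
\[
bJ_b(t)\le\sum_{i\le b}J_{i-1}(t)\le C\sum_{i\le b}J_{i-1}(s_i)\le C\gamma_b,
\]
and we conclude with $H^2\le\KL$. For the variance rule, part (a), applied conditionally on $Y_1,\dots,Y_{i-1}$, gives
\[
bV_b(t)\le C\sum_{i\le b}V_{i-1}(s_i)\le2C(\sigma^2+B^2)\gamma_b,
\]
and we conclude with \eqref{gauss}.
\end{proof}

\subsection{Lemma~\ref{LemInfo}}(Information and dimension)

\begin{proof}
a) Let $W$ be the index of the first ball containing $f(\omega,\cdot)$, and let $d=(d_1,\dots,d_b)$. Then $I(\omega;d)\le\log N+I(\omega;d\mid W)$. The last term is at most the expected divergence from the law of $d$ under $\omega$ to its law under the centre of ball $W$. By the chain rule this is at most $b\eta^2/(2\sigma^2)$.

b) Fix $s_1,\dots,s_b$ and let $\eta=\sigma/\sqrt b$. Consider the pairs $(s_i,j\eta)$ with $j$ an integer and $|j\eta|\le B$. Their number $q$ satisfies $q+1\le2b^2(1+B/\sigma)$. By Sauer's lemma \cite{sauer}, the approximating class realizes at most $(q+1)^l$ patterns on these pairs. Two functions with the same pattern differ by at most $\eta$ at each $s_i$. Apply (a) with $\T_0=\{s_1,\dots,s_b\}$ and radius $\eta+\epsilon_0$, noting that $b(\eta+\epsilon_0)^2/(2\sigma^2)\le1+b\epsilon_0^2/\sigma^2$.
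\end{proof}

\section{Examples}\label{examples}

\subsection{First-order reaction networks}
Consider $\dot x=G(\omega)x$ with $n_x$ species and $\T=[0,\infty)$. The output is a linear function of $x$, assumed bounded by $B$. Suppose that each $G(\omega)$ has real spectrum. This holds for acyclic networks, such as the chain $A\to B\to C$ of \cite{DRB}, and for networks with detailed balance.

The difference of two outputs has the form $\sum_jP_j(t)e^{\lambda_jt}$, with real $\lambda_j$ and $\sum_j(1+\deg P_j)\le2n_x$. Unless it vanishes identically, it has at most $2n_x-1$ zeros, by Rolle's theorem. So the pseudo-dimension is at most $2n_x$.

By Theorem~\ref{ThmDim}, $\tilde O(n_xm/\delta^2)$ experiments match any tailored design of $m$ experiments to within $\delta$. There may be order $n_x^2$ unknown rate constants, spread over any number of orders of magnitude. The initial state and the network itself may be unknown as well.

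\subsection{All-or-none responses}
Suppose that a cell responds to a stimulus $t$ exactly when $t$ lies in a set $F_\omega$, and that the law of the readout depends only on $t$ and on whether the cell responds. If the sets $F_\omega$ have Vapnik--Chervonenkis dimension $l$, then Sauer's lemma gives $\gamma_b\le l\log(b+1)$. For a linear threshold in $k$ doses, $l\le k+1$.

Theorem~\ref{ThmMain} with the information rule again gives $\tilde O(lm/\delta^2)$ experiments, with no dependence on the noise rates, the number of stimuli or the cardinality of $\Omega$. Without noise, this says that for every prior one strategy of $\tilde O(lm)$ queries predicts, with probability $0.99$, all the answers along any given decision tree of depth $m$.

\section{Conclusion}
For bounded models of pseudo-dimension $l$, not knowing the goal of a study costs a factor of at most $l$ in the number of experiments, up to logarithms, at a fixed tolerance in Bayes risk. This factor cannot be improved in general, and a greedy rule attains it. Both the large and the small batches have a role: the small ones keep pace with an adaptive competitor, and the large ones prevent a single feature of the dynamics from taking all the measurements.

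The results assume a correct model, a known noise law and exact posterior distributions. They count experiments and say nothing about the cost of computing posteriors, and the constants in the proof are far from practical. We do not know whether the logarithmic factors can be removed, or what the optimal dependence on $\delta$ is when only risks are compared.

\begin{thebibliography}{99}

\bibitem{ABCH} N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. {\em J. ACM}, 44:615--631, 1997.

\bibitem{atwood} C. L. Atwood. Optimal and efficient designs of experiments. {\em Ann. Math. Statist.}, 40:1570--1602, 1969.

\bibitem{bazil} J. N. Bazil, G. T. Buzzard and A. E. Rundell. A global parallel model based design of experiments method to minimize model output uncertainty. {\em Bull. Math. Biol.}, 74:688--716, 2012.

\bibitem{CHKK} Y. Chen, S. H. Hassani, A. Karbasi and A. Krause. Sequential information maximization: when is greedy near-optimal? {\em COLT}, 2015.

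\bibitem{CHK} Y. Chen, S. H. Hassani and A. Krause. Near-optimal Bayesian active learning with correlated and noisy tests. arXiv:1605.07334.

\bibitem{DRB} V. Dinh, A. E. Rundell and G. T. Buzzard. Experimental design for dynamics identification of cellular processes. arXiv:1311.3261.

\bibitem{donahue} M. M. Donahue, G. T. Buzzard and A. E. Rundell. Experiment design through dynamical characterisation of non-linear systems biology models utilising sparse grids. {\em IET Syst. Biol.}, 4:249--262, 2010.

\bibitem{dong} W. Dong et al. Systems biology of the clock in {\em Neurospora crassa}. {\em PLoS ONE}, 3:e3105, 2008.

\bibitem{dad} A. Foster, D. R. Ivanova, I. Malik and T. Rainforth. Deep adaptive design: amortizing sequential Bayesian experimental design. arXiv:2103.02438.

\bibitem{FHQR} D. J. Foster, Y. Han, J. Qian and A. Rakhlin. Online estimation via offline estimation: an information-theoretic framework. {\em NeurIPS}, 2024.

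\bibitem{GKR} D. Golovin, A. Krause and D. Ray. Near-optimal Bayesian active learning with noisy observations. {\em NIPS}, 2010.

\bibitem{huan} X. Huan and Y. M. Marzouk. Sequential Bayesian optimal experimental design via approximate dynamic programming. arXiv:1604.08320.

\bibitem{jayram} T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. {\em APPROX--RANDOM}, 2009.

\bibitem{kandasamy} K. Kandasamy, W. Neiswanger, R. Zhang, A. Krishnamurthy, J. Schneider and B. P\'oczos. Myopic Bayesian design of experiments via posterior sampling and probabilistic programming. arXiv:1805.09964.

\bibitem{KW} J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. {\em Canad. J. Math.}, 12:363--366, 1960.

\bibitem{batchbald} A. Kirsch, J. van Amersfoort and Y. Gal. BatchBALD: efficient and diverse batch acquisition for deep Bayesian active learning. {\em NeurIPS}, 2019.

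\bibitem{kujala} J. V. Kujala. Asymptotic optimality of myopic information-based strategies for Bayesian adaptive estimation. {\em Bernoulli}, 22:615--651, 2016.

\bibitem{luby} M. Luby, A. Sinclair and D. Zuckerman. Optimal speedup of Las Vegas algorithms. {\em Inform. Process. Lett.}, 47:173--180, 1993.

\bibitem{montanari} A. Montanari. Estimating random variables from random sparse observations. {\em Eur. Trans. Telecommun.}, 19:385--403, 2008.

\bibitem{mussmann} S. Mussmann. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642.

\bibitem{paninski} L. Paninski. Asymptotic theory of information-theoretic experimental design. {\em Neural Comput.}, 17:1480--1507, 2005.

\bibitem{rossa} T. Rossa, A. Phillips and T. Rainforth. Action-BED: task-driven Bayesian experimental design with singly intractable objectives. arXiv:2606.23662.

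\bibitem{RVR} D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. {\em J. Mach. Learn. Res.}, 17(68):1--30, 2016.

\bibitem{sauer} N. Sauer. On the density of families of sets. {\em J. Combin. Theory Ser. A}, 13:145--147, 1972.

\bibitem{schulman} L. J. Schulman. Communication on noisy channels: a coding theorem for computation. {\em FOCS}, 1992.

\bibitem{srinivas} N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. {\em ICML}, 2010.

\bibitem{vanlier} J. Vanlier, C. A. Tiemann, P. A. J. Hilbers and N. A. W. van Riel. A Bayesian approach to targeted experiment design. {\em Bioinformatics}, 28:1136--1142, 2012.

\end{thebibliography}

\end{document}
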